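\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\alpha}
\newcommand{\T}{\theta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Blind spots of score-type tests for parameter change\\ in Poisson autoregressive models with linear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-type test for parameter change fits a model once and inspects the partial sums of the gradient of a loss. We consider contractive Poisson autoregressive models whose intensity is linear in its last value, the last count and bounded regressors, and we determine which smooth, strictly proper losses make the test consistent against every fixed change in every such model. They are exactly the quasi-likelihood losses that are convex in the mean. For these losses, which include the Poisson likelihood, the limiting objective function decreases along every segment that ends at the true parameter. Every other loss, in particular every loss with a bounded derivative, misses some change in a model with two regressors. The density power divergence test fails already in the INGARCH(1,1) model. For every positive tuning parameter, if the counts are large and the change is late enough, there are drops in the mean by arbitrarily many standard deviations against which its limiting power is arbitrarily close to its level. Finally, we construct a bounded estimating function whose test has the usual Brownian bridge limit, detects every fixed change, and tolerates $o(\sqrt n/\log n)$ outliers of polynomial size.
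\end{abstract}

\section{Introduction}

Poisson autoregressive (AR) models describe a series of counts through a conditional mean that feeds back on its own past. The basic example is the INGARCH model of Ferland {\it et al.} (2006). Nonlinear versions were studied by Fokianos {\it et al.} (2009), and versions with covariates by Agosto {\it et al.} (2016).

Two kinds of tests for parameter change are widely used in these models. Estimates-based tests compare estimators computed on many subsamples, and are known to be consistent (Doukhan and Kengne (2015), Diop and Kengne (2017)). Score-type tests, which go back to Horv\'ath and Parzen (1994), need only one fit. Kang and Song (2017) developed the score test for Poisson AR models. To protect it from outliers, Kang and Song (2019) replaced the likelihood by the density power (DP) divergence of Basu {\it et al.} (1998). They obtained the null limit and examined the power by simulation. See Francq {\it et al.} (2025) for a broad class of related tests.

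This paper asks whether such tests detect every change, and whether robustness can be gained without losing that property. A score-type test can miss a change when the expected estimating function has a false root, as Freedman (2007) pointed out for Rao's test. General power results therefore assume that the change moves this expectation; see Kirch and Tadjuidje Kamgaing (2016). The assumption is hard to verify, because feedback makes even the likelihood nonconcave. Multiple modes occur in GARCH likelihoods (Doornik and Ooms (2008)), and nonconcavity in the decay rate is a recognized difficulty for Hawkes processes (Santos {\it et al.} (2021)).

We settle the question for contractive models that are linear in one lag of the intensity, the last count and bounded regressors. Theorem \ref{thm1} shows that a smooth, strictly proper loss gives a consistent test in all these models if and only if it is a quasi-likelihood loss that is convex in the mean. Hence the Poisson score test is always consistent, and no loss with a bounded derivative shares this property. The positive half rests on a global inequality for the limiting objective function (Theorem \ref{thm2}), which also holds for exponential Hawkes processes. Theorem \ref{thm3} shows that the DP divergence test is inconsistent in the plain INGARCH(1,1) model with large counts. Theorem \ref{thm4} recovers both robustness and consistency by using an estimating function in place of a gradient.

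The closest earlier results that we know concern least squares in linear systems. \AA str\"om and S\"oderstr\"om (1974) proved uniqueness of the stationary point for ARMA models. Stoica and S\"oderstr\"om (1982) and Hardt {\it et al.} (2018) used passivity for output error models, and the inequality in Theorem \ref{thm2} is what the latter authors call weak quasi-convexity. These arguments rely on a quadratic loss. Half of our key lemma is a weighted passivity estimate. The other half combines convexity, in the spirit of Zames and Falb (1968), with a contraction property of the divergence.

Section 2 introduces the models and tests. Section 3 gives the characterization and the result on DP divergence. Section 4 constructs the robust test, and Section 5 concludes. The proofs are in the Appendix.

\section{Score-type tests for Poisson AR models}

We consider the model
\begin{equation}\label{model}
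X_t|\mathcal F_{t-1}\sim Poisson(\la_t),\qquad \la_t=w+a\la_{t-1}+bX_{t-1}+c^Tz(X_{t-1},S_{t-1}),
\end{equation}
where $\T=(w,a,b,c^T)^T\in\Theta\subset\mathbb R^d$, $\{S_t\}$ is an observed covariate, $z=(z_1,\ldots,z_{d-3})^T$ is known, and $\mathcal F_t=\sigma(X_s,S_s:s\le t)$. The case $d=3$ is the INGARCH(1,1) model. We assume the following.
\begin{enumerate}
\item[\bf A1.] $\{S_t\}$ is a stationary, irreducible and aperiodic Markov chain on a finite set, and $X_t=N_t(\la_t)$, where the $N_t$ are independent unit-rate Poisson processes, independent of $\{S_t\}$. The $z_i$ are bounded and nonnegative, and $1,z_1,\ldots,z_{d-3}$ are linearly independent.
\item[\bf A2.] $\Theta$ is compact and convex with nonempty interior. On $\Theta$ we have $w,b>0$, $a,c_i\ge0$ and $a+b+\sum_ic_i\Lip(z_i)<1$, where $\Lip(z_i)=\sup_{x,s}|z_i(x+1,s)-z_i(x,s)|$.
\end{enumerate}
Each $\T_0\in\Theta$ then gives a stationary ergodic solution with all moments finite; see the proof of Lemma \ref{Lm1}. We write $E_{\T_0}$ for its expectation.

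Let $p_\la(x)=e^{-\la}\la^x/x!$. A loss $\ell(x,\la)$ is called {\it smooth and strictly proper} if it satisfies the next two conditions.
\begin{enumerate}
\item[\bf A3.] $\ell(x,\cdot)$ is three times continuously differentiable on $(0,\infty)$. For each $\delta>0$, $\ell$ and these derivatives are bounded in absolute value on $\{\la\ge\delta\}$ by a polynomial in $(x,\la)$.
\item[\bf A4.] $D(\mu,\la):=\sum_xp_\mu(x)\{\ell(x,\la)-\ell(x,\mu)\}>0$ for $\la\ne\mu$, and $\omega(\mu):=\pa_\la^2D(\mu,\la)|_{\la=\mu}>0$.
\end{enumerate}
Put $\Psi(\mu,\la)=-\pa_\la D(\mu,\la)$. Then $\Psi(\la,\la)=0$, and $\pa_\mu\Psi=-\pa_\la\Psi=\omega$ on the diagonal. Examples are the Poisson loss $\la-x\log\la$ and the DP divergence loss
\[
\ell_\A(x,\la)=\sum_{y=0}^\infty p_\la(y)^{1+\A}-\Big(1+\frac1\A\Big)p_\la(x)^\A,\qquad \A>0 .
\]

Let $\la_t(\T)$ be the result of running the recursion in (\ref{model}) with parameter $\T$ on the whole past of the data. Let $\tilde\la_t(\T)$ be the version started at a fixed $\tilde\la_1>0$; a tilde always marks this initialization. Put $l_t(\T)=\ell(X_t,\la_t(\T))$ and $\tilde H_k=\sum_{t=1}^k\tilde l_t$, and let $\hat\T_n$ minimize $\tilde H_n$ over $\Theta$. The score-type statistic is
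\[
T_n=\max_{1\le k\le n}\frac1n\,\pa_\T\tilde H_k(\hat\T_n)^T\hat K^{-1}\pa_\T\tilde H_k(\hat\T_n),\qquad
\hat K=\frac1n\sum_{t=1}^n\pa_\T\tilde l_t(\hat\T_n)\pa_\T\tilde l_t(\hat\T_n)^T,
\]
with $T_n=\infty$ if $\hat K$ is singular. For $\ell=\ell_\A$ this is the statistic $T_n^\A$ of Kang and Song (2019). Its null limit is $\sup_s\|B_d^o(s)\|^2$, where $B_d^o$ is a $d$-dimensional standard Brownian bridge.

\section{Consistency and blind spots}

Suppose that the process is stationary with parameter $\T_1$ up to time $k^*$, and that the recursion then continues with parameter $\T_2$. We test
\[
H_0:\T_1=\T_2\qquad\text{vs.}\qquad H_1:\T_1\ne\T_2 ,
\]
and denote the common value under $H_0$ by $\T_0$. A {\it fixed change} consists of distinct interior points $\T_1,\T_2$ of $\Theta$ and $k^*=[n\tau]$ with $0<\tau<1$. We call it a {\it blind spot} if $\limsup_nP(T_n>x)<1$ for every $x>0$.

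The limiting objective function and its negative gradient are
\[
L(\T;\T_0)=E_{\T_0}l_t(\T),\qquad g(\T;\T_0)=E_{\T_0}\big[\Psi(\la_t(\T_0),\la_t(\T))\,\pa_\T\la_t(\T)\big].
\]
Let $u_t(\T)=(1,\la_{t-1}(\T),X_{t-1},z(X_{t-1},S_{t-1})^T)^T$ and $e_t=\la_t(\T_0)-\la_t(\T)$, and let $a,a_0$ be the feedback coefficients of $\T,\T_0$. Differentiating and subtracting the recursions gives
\begin{equation}\label{ident}
\pa_\T\la_t(\T)=\sum_{j\ge0}a^ju_{t-j}(\T),\qquad (\T_0-\T)^Tu_t(\T)=e_t-a_0e_{t-1}.
\end{equation}
Consequently,
\begin{equation}\label{star}
(\T_0-\T)^Tg(\T;\T_0)=E_{\T_0}\big[\Psi(\la_t(\T_0),\la_t(\T))\,v_t\big],\qquad v_t=av_{t-1}+e_t-a_0e_{t-1}.
\end{equation}
The integrand can take both signs. Whether its expectation is always positive turns out to decide the whole problem.

\begin{theorem}\label{thm1}
For a loss satisfying {\bf A3} and {\bf A4}, the following are equivalent.
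\begin{enumerate}
\item[(i)] In every model satisfying {\bf A1} and {\bf A2}, $T_n\to\infty$ in probability under every fixed change.
\item[(ii)] In every such model, $g(\T;\T_0)\ne0$ for all distinct $\T,\T_0\in\Theta$.
\item[(iii)] $\pa_\la\ell(x,\la)=\omega(\la)(\la-x)$, where $\omega(\la)$ is nonincreasing and $\la\omega(\la)$ is nondecreasing.
\end{enumerate}
If (iii) fails, then $T_n$ has a blind spot in some model with $d=5$.
\end{theorem}

\begin{remark}
Condition (iii) says that $-\ell$ is a quasi-likelihood (Wedderburn (1974)) with variance function $1/\omega$, and that $\ell(x,\cdot)$ is convex for every $x$. The variance function $\la^p$ qualifies exactly when $0\le p\le1$, that is, between least squares and the Poisson likelihood. The negative binomial and exponential quasi-likelihoods do not qualify. Neither does any loss whose derivative is bounded in $x$, even a convex one.
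\end{remark}

The sufficiency of (iii) has the following quantitative form. Put
\[
\Delta_n=\min(k^*,n-k^*)\,\|\T_1-\T_2\| .
\]

\begin{theorem}\label{thm2}
Suppose that {\bf A1}--{\bf A4} and condition (iii) hold.
\begin{enumerate}
\item[(a)] There is $\delta>0$ such that, for all $\T,\T_0\in\Theta$,
\begin{equation}\label{quasar}
(\T_0-\T)^Tg(\T;\T_0)\ \ge\ \min\Big(\frac12,\frac{1-a_0}{1-a}\Big)\{L(\T;\T_0)-L(\T_0;\T_0)\}\ \ge\ \delta\|\T-\T_0\|^2 .
\end{equation}
\item[(b)] Under $H_0$, with probability tending to one, $\hat\T_n$ is the only $\T\in\Theta$ such that $\pa_\T\tilde H_n(\T)^T(\T'-\T)\ge0$ for all $\T'\in\Theta$. In particular, there is no other local minimum or stationary point.
\item[(c)] If $\T_1,\T_2,k^*$ depend on $n$ and $\Delta_n/\sqrt n\to\infty$, then $T_n\to\infty$ in probability. This remains true if $\hat K$ is replaced by any positive definite matrix that is $O_P(1)$.
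\end{enumerate}
\end{theorem}

\begin{remark}
The first inequality in (\ref{quasar}) comes from Lemma \ref{Lm3}, which involves only the two intensity sequences. It therefore extends to a stationary Hawkes process with $d\la_t=(w-\beta\la_t)dt+b\,dN_t$ and positive parameters $\T=(w,\beta,b)$. Here $L(\T;\T_0)=E_{\T_0}[\la_t(\T)-\la_t(\T_0)\log\la_t(\T)]$ and
\[
(\T_0-\T)^T\pa_\T\la_t(\T)=e_t+(\beta_0-\beta)\int_0^\infty\exp(-\beta s)\,e_{t-s}\,ds .
\]
Apply Lemma \ref{Lm3} to the intensities sampled with mesh $h$, with $a=\exp(-\beta h)$ and $a_0=\exp(-\beta_0h)$. By mean square continuity, $v_t$ converges in $L^2$ to the displayed expression as $h\to0$. This proves the inequality with the constant $\min(1/2,\beta_0/\beta)$. Thus every stationary point of the limiting Hawkes likelihood, with the decay rate free, is a global maximum.
\end{remark}

The model with a blind spot in Theorem \ref{thm1} has regressors that depend on the loss. For DP divergence, no regressors are needed.

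\begin{theorem}\label{thm3}
Let $\A>0$ and $\max\{1/2,\A/(1+\A)\}<\tau<1$. Let $(a_0,b_0)$ be an interior point of a compact convex set $\mathcal K\subset\{a\ge0,\ b>0,\ a+b<1\}$, and let $0<w_-<1-a_0-b_0<w_+$. Consider the INGARCH(1,1) model with $\Theta=[w_-M,w_+M]\times\mathcal K$, and let $\T_2=((1-a_0-b_0)M,a_0,b_0)$, whose stationary mean is $M$.

For all large $M$ there is $\T_1=(w_1,a_1,b_1)$ such that the change from $\T_1$ to $\T_2$ at $[n\tau]$ is a blind spot of $T_n^\A$, and $T_n^\A$ converges in distribution to a finite variable $T_{\infty,M}$. As $M\to\infty$, we have $(a_1,b_1)\to(a_0,b_0)$, the stationary mean $M_1$ under $\T_1$ satisfies
\[
M_1-M\sim\frac{1-a_0}{1-a_0-b_0}\sqrt{\Big(1+\frac1\A\Big)M\log M},
\]
and $T_{\infty,M}\stackrel{d}{\longrightarrow}\sup_{0\le s\le1}\|B_3^o(s)\|^2$.
\end{theorem}

\begin{remark}
The standard deviation of $X_t$ is of order $\sqrt M$. The mean therefore drops by an unbounded number of standard deviations, while the limiting power tends to the nominal level. The data contain no outliers. For $0<\A\le1$, the range used by Kang and Song (2019), every $\tau\in(1/2,1)$ is covered.
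\end{remark}

\section{A robust test without blind spots}

By Theorem \ref{thm1}, choosing another robust loss satisfying {\bf A3} and {\bf A4} cannot remove all blind spots. We instead replace $\pa_\T\la_t$ by the unfiltered regressor $u_t$, as in pseudo-linear regression (Ljung (1977)). As the residual we use the negative derivative of the ranked probability score (Epstein (1969)). With $F_\la$ the Poisson distribution function, these are
\[
\ell^*(x,\la)=\sum_{j\ge0}\{F_\la(j)-1(x\le j)\}^2,\qquad
\phi(x,\la):=-\pa_\la\ell^*(x,\la)=2F_\la(x-1)-1+\sum_{j\ge0}p_\la(j)^2 .
\]
Fix $r$ with $\max_\Theta a<r<1$, and define
\[
\psi_t(\T)=\phi(X_t,\la_t(\T))\,\frac{u_t(\T)}{W_t},\qquad W_t=1+rW_{t-1}+X_{t-1},\qquad Z_k(\T)=\sum_{t=1}^k\tilde\psi_t(\T),
\]
where $\tilde W_1=1$ and $\tilde\psi_1=0$. We have $|\phi|\le2$ and, by induction, $\tilde\la_t(\T)\le C\tilde W_t$. Hence $\tilde\psi_t$ is bounded uniformly in $\T$ and in the entire data sequence.

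Let $\T_n^*\in\Theta$ be any measurable solution of
\begin{equation}\label{VI}
Z_n(\T_n^*)^T(\T-\T_n^*)\le0\quad\text{for all }\T\in\Theta .
\end{equation}
A solution exists, because the projection of $\T+Z_n(\T)$ onto $\Theta$ has a fixed point. Every root of $Z_n$ is a solution. Define
\[
T_n^*=\max_{1\le k\le n}\frac1nZ_k(\T_n^*)^T\hat K_*^{-1}Z_k(\T_n^*),\qquad \hat K_*=\frac1n\sum_{t=1}^n\tilde\psi_t(\T_n^*)\tilde\psi_t(\T_n^*)^T ,
\]
again with $T_n^*=\infty$ if $\hat K_*$ is singular.

\begin{theorem}\label{thm4}
Suppose that {\bf A1} and {\bf A2} hold. Let $T_n^*$ be computed from counts $X_1^o,\ldots,X_n^o$, which may depend on the true process in any way, and put $O_n=\sum_{t=1}^n\log(1+|X_t^o-X_t|)$.
\begin{enumerate}
\item[(a)] Under $H_0$, if $\T_0$ is an interior point and $O_n=o_P(\sqrt n)$, then $T_n^*\stackrel{d}{\longrightarrow}\sup_{0\le s\le1}\|B_d^o(s)\|^2$.
\item[(b)] There is a constant $C_0$, depending only on the model, $r$ and $\tilde\la_1$, such that $T_n^*\to\infty$ in probability whenever $(\Delta_n-C_0O_n)/\sqrt n\to\infty$ in probability. Here $\T_1,\T_2,k^*$ may depend on $n$.
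\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) covers $o(\sqrt n/\log n)$ outliers of polynomial size. By part (b), each fixed change is still detected under a small enough positive fraction of outliers of a given size.
\end{remark}

\section{Conclusion}

Among smooth, strictly proper losses, the convex quasi-likelihood losses are the only ones whose score-type tests are consistent throughout the class (\ref{model}). The Poisson score test is thus consistent, whereas its DP divergence version can miss very large changes. A bounded estimating function with unfiltered regressors keeps the single fit and the Brownian bridge limit and has no blind spots.

Our results concern one lag of the intensity. We have also not decided whether a convex robust loss can have a blind spot in the INGARCH(1,1) model without regressors.

\section{Appendix}

Throughout, $C$ denotes a generic constant and $\|\cdot\|_p$ the $L^p$ norm.

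\subsection{Preliminary lemmas}

Let $Y_t(\T)$ denote a coordinate of $l_t$, of $l_t/W_t$, of their first two derivatives, of $\psi_t$ or of $\pa_\T\psi_t$, or a product of two such coordinates. Let $\T(t)$ be the parameter in force at time $t$, and put
\[
R_k(\T)=\sum_{t=1}^k\{\tilde Y_t(\T)-E_{\T(t)}Y_0(\T)\}.
\]

\begin{lemma}\label{Lm1}
Suppose that {\bf A1}--{\bf A3} hold.
\begin{enumerate}
\item[(a)] $E_{\T_0}Y_0(\T)$ is jointly continuous in $\T$, $\T_0$ and the finite-dimensional distributions of $\{S_t\}$. In this part, $\{S_t\}$ may be any stationary process on the finite set, and $w,b$ may vanish provided that $w+c^Tz$ has a fixed positive lower bound.
\item[(b)] Uniformly in $\T_1,\T_2,k^*$, we have $\sup_\T\max_{k\le n}|R_k(\T)|=o_P(n)$. For the coordinates of $\pa_\T l_t$ and $\psi_t$, this quantity is $O_P(\sqrt n)$.
\item[(c)] For fixed $\T,\T_1,\T_2$ and $k^*=[n\tau]$, jointly over coordinates, $R_{[ns]}(\T)/\sqrt n$ converges weakly to $B_1(s\wedge\tau)+B_2((s-\tau)^+)$. Here $B_1,B_2$ are independent Brownian motions whose covariances are the long-run covariances of $Y_t(\T)$ under $\T_1,\T_2$.
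\end{enumerate}
\end{lemma}

\begin{proof}
For each $\ep>0$ we have $\|X_t\|_p\le(1+\ep)\|\la_t\|_p+C_{p,\ep}$. Since $\max_\Theta(a+b)<1$ and $z$ is bounded, all moments are bounded uniformly.

Let $\kappa<1$ be the maximum over $\Theta$ of the sum in {\bf A2}. If two solutions use the same parameter and the same $N_t$ after time $s$, then for $t>s$,
\[
E|X_t-X_t'|=E|\la_t-\la_t'|,\qquad E|\la_{t+1}-\la_{t+1}'|\le\kappa E|\la_t-\la_t'|+CP(S_t\ne S_t').
\]
Taking $S'=S$ shows that solutions started at time $s\to-\infty$ converge to a stationary ergodic solution.

Suppose that $P(S_t\ne S_t')$ decays geometrically in $t-s$. Then so do $P(X_t\ne X_t')$ and, by interpolation, $\|X_t-X_t'\|_p$. The quantities $\la_t(\T)$, its derivatives and $W_t$ are geometrically weighted sums over the past. Hence {\bf A3} and H\"older's inequality give
\begin{equation}\label{couple}
\big\|\sup_\T|Y_t(\T)-Y_t'(\T)|\big\|_p\le C_p\rho_p^{\,t-s},\qquad\rho_p<1 .
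\end{equation}
The same bound, with $s=0$, holds for $\tilde Y_t-Y_t$.

For (a), let $S'=S$ and start the primed process from fixed values at time $s$. Then $EY_0'(\T)$ is a sum over finite strings of counts and covariates, and it is continuous by uniform integrability. By (\ref{couple}), it converges uniformly to $E_{\T_0}Y_0(\T)$ as $s\to-\infty$.

Next, let the primed process be stationary with an independent past up to time $s$. Run the two chains independently until they meet, and together afterwards. This process is independent of $\mathcal F_s$, and (\ref{couple}) holds. With $s=k^*$, we may therefore replace the second segment by an independent stationary one, at a uniform cost of $O_P(1)$.

For a stationary process, the same coupling gives $\|E(Y_t|\mathcal F_0)-EY_t\|_p\le C_p\rho_p^t$. So $Y_t-EY_t$ is a stationary ergodic martingale difference plus a coboundary in $L^p$ (Hall and Heyde (1980), Chapter 5). The martingale functional central limit theorem gives (c). The inequalities of Burkholder and Doob bound the $L^p$ norm of the maximal centered partial sum by $C\sqrt n$, uniformly in $\T$.

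Since $E\sup_\T\|\pa_\T Y_t\|\le C$, a finite net in $\Theta$ gives the first claim in (b). For $\pa_\T l_t$ and $\psi_t$, the $L^p$ bound also holds for the derivatives. The second claim then follows from Morrey's inequality $\sup_\Theta|F|^p\le C\int_\Theta(|F|^p+\|\pa_\T F\|^p)\,d\T$ with $p>d$.
\end{proof}

\begin{lemma}\label{Lm2}
Under {\bf A1}--{\bf A4}, the matrices $\pa_\T^2L(\T;\T_0)$, $E_{\T_0}\pa_\T l_t\pa_\T l_t^T$ and $E_{\T_0}\psi_t\psi_t^T$ are positive definite at $\T=\T_0$. Moreover, for some $\delta>0$ and all $\T,\T_0\in\Theta$,
\[
L(\T;\T_0)-L(\T_0;\T_0)\ge E_{\T_0}\big[D(\la_t(\T_0),\la_t(\T))/W_t\big]\ge\delta\|\T-\T_0\|^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $\nu^Tu_t(\T_0)=0$ a.s. Given $\mathcal F_{t-3}$ and the chain, $(X_{t-2},X_{t-1})$ takes every value with positive probability. Letting $X_{t-2}\to\infty$ gives $\nu_2=0$, and letting $X_{t-1}\to\infty$ gives $\nu_3=0$. Then $\nu=0$ by {\bf A1}. By (\ref{ident}), the coordinates of $\pa_\T\la_t(\T_0)$ are also linearly independent, and $e_t=0$ a.s. implies $\T=\T_0$.

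The Hessian equals $E_{\T_0}[\omega(\la_t)\pa_\T\la_t\pa_\T\la_t^T]$, so it is positive definite. The other two matrices are positive definite because $\pa_\la\ell(\cdot,\la)\not\equiv0$, as $\omega(\la)>0$, and $\phi(\cdot,\la)\not\equiv0$.

The first inequality holds since $W_t\ge1$. The middle expression is positive for $\T\ne\T_0$. At $\T=\T_0$ it vanishes together with its gradient, and its Hessian is positive definite. Lemma \ref{Lm1}(a) and compactness give the second inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{lemma}\label{Lm3}
Suppose that {\bf A3}, {\bf A4} and (iii) hold, and let $a,a_0\in[0,1)$. Let $(\mu_t,\la_t)$ be a stationary sequence with all moments finite and with both coordinates bounded below by a positive constant. Assume that $\mu_t\ge a_0\mu_{t-1}$ and $\la_t\ge a\la_{t-1}$. Put $e_t=\mu_t-\la_t$, and let $v_t$ be the stationary solution of $v_t=av_{t-1}+e_t-a_0e_{t-1}$. Then
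\[
E[\Psi(\mu_t,\la_t)v_t]\ge\min\Big(\frac12,\frac{1-a_0}{1-a}\Big)ED(\mu_t,\la_t).
\]
\end{lemma}

\begin{proof}
By (iii), $\Psi(\mu,\la)=\omega(\la)(\mu-\la)$, and $D(\mu,\la)=\int_\mu^\la\omega(s)(s-\mu)\,ds$ is convex in $\la$. Convexity gives $D(\mu,\la)\le\omega(\la)(\mu-\la)^2$. The two monotonicity conditions give
\begin{equation}\label{om}
\varrho\,\omega(f+\varrho s)\le\omega(s)\qquad(f\ge0,\ 0<\varrho\le1).
\end{equation}
If $a=a_0$, then $v_t=e_t$ and the claim follows.

Suppose that $a>a_0$. Let $y_t=\sum_{j\ge0}a^je_{t-j}$ and $\omega_t=\omega(\la_t)$. Then $v_t=e_t+(a-a_0)y_{t-1}$ and $2ae_ty_{t-1}=y_t^2-a^2y_{t-1}^2-e_t^2$. Hence
\[
\omega_te_tv_t=\frac{a+a_0}{2a}\,\omega_te_t^2+\frac{a-a_0}{2a}\big(\omega_ty_t^2-a^2\omega_ty_{t-1}^2\big).
\]
By (\ref{om}), $a^2\omega_t\le\omega_{t-1}$. The last term therefore has nonnegative mean by stationarity, and $E\omega_te_tv_t\ge\frac12ED(\mu_t,\la_t)$.

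Suppose finally that $a<a_0$. By (\ref{om}), for $f\ge0$,
\begin{equation}\label{contract}
D(f+a_0\mu,f+a_0\la)=a_0^2\int_\mu^\la\omega(f+a_0s)(s-\mu)\,ds\le a_0D(\mu,\la).
\end{equation}
Put $q=a/a_0$ and $f_t=\mu_t-a_0\mu_{t-1}\ge0$. The recursion for $v_t$ can be written as
\begin{equation}\label{rec}
\la_t+v_t=f_t+a_0(\la_{t-1}+qv_{t-1}).
\end{equation}
The right side equals $a(\la_{t-1}+v_{t-1})+f_t+(a_0-a)\la_{t-1}$, so $\la_t+v_t$ is bounded below by a positive constant. Thus $h(s)=ED(\mu_t,\la_t+sv_t)$ is finite and convex on $[0,1]$, and $G:=-h'(0)=E[\Psi(\mu_t,\la_t)v_t]$.

By (\ref{contract}), (\ref{rec}) and stationarity, $h(1)\le a_0h(q)$. By convexity, $h(1)\ge h(q)-(1-q)G$ and $h(q)\ge h(0)-qG$. It follows that
\[
h(0)\le\Big(q+\frac{1-q}{1-a_0}\Big)G=\frac{1-a}{1-a_0}\,G. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Part (a) follows from (\ref{star}) and Lemmas \ref{Lm2} and \ref{Lm3}.

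For (b), let $\T$ satisfy the stated condition and take $\T'=\T_0$. By (a) and Lemma \ref{Lm1}(b),
\[
0\ge\delta n\|\T-\T_0\|^2-O_P(\sqrt n)\|\T-\T_0\| ,
\]
where the $O_P$ term does not depend on $\T$. So all such points lie within $O_P(n^{-1/2})$ of $\T_0$. By Lemmas \ref{Lm1} and \ref{Lm2}, with probability tending to one, $\tilde H_n$ is strictly convex on the intersection of $\Theta$ with a fixed ball around $\T_0$. This set contains at most one such point.

For (c), part (a) gives $\|g(\T;\T_i)\|\ge\delta\|\T-\T_i\|$. Every $\T$ is at distance at least $\|\T_1-\T_2\|/2$ from $\T_1$ or from $\T_2$. By Lemma \ref{Lm1}(b), the sum of $\pa_\T\tilde l_t(\T)$ over the corresponding segment has norm at least $\delta\Delta_n/2-O_P(\sqrt n)$. Therefore
\begin{equation}\label{power}
\inf_{\T\in\Theta}\max_{k\le n}\|\pa_\T\tilde H_k(\T)\|\ge\delta\Delta_n/4-O_P(\sqrt n).
\end{equation}
Since $\|\hat K\|=O_P(1)$, the claim follows.
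\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We first show that a false root produces a blind spot. Put $L_\tau=\tau L(\cdot;\T_1)+(1-\tau)L(\cdot;\T_2)$.

\begin{lemma}\label{Lm4}
Suppose that {\bf A1}--{\bf A4} hold and that $g(\T_1;\T_2)=0$ for distinct interior points $\T_1,\T_2$. Assume that $\T_1$ is the unique minimizer of $L_\tau$ and that the Hessian there is positive definite; this holds for all $\tau$ close to one. Then the change is a blind spot, and
\begin{equation}\label{limit}
T_n\stackrel{d}{\longrightarrow}\sup_{0\le s\le1}G(s)^TK^{-1}G(s),\qquad G(s)=B(s)-J(s)J(1)^{-1}B(1).
\end{equation}
Here $B$ is the limit in Lemma \ref{Lm1}(c) for $\pa_\T l_t(\T_1)$, and
\[
J(s)=(s\wedge\tau)J_1+(s-\tau)^+J_2,\qquad K=\tau K_1+(1-\tau)K_2,
\]
with $J_i=E_{\T_i}\pa_\T^2l_t(\T_1)$ and $K_i=E_{\T_i}\pa_\T l_t(\T_1)\pa_\T l_t(\T_1)^T$.
\end{lemma}

\begin{proof}
Since $g(\T_1;\T_2)=0$, we have $|L(\T;\T_2)-L(\T_1;\T_2)|\le C\|\T-\T_1\|^2$. With Lemma \ref{Lm2}, this proves the assertion for $\tau$ close to one.

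Under the assumption, Lemma \ref{Lm1} gives $\hat\T_n\to\T_1$ and $\hat K\to K$ in probability, and $K$ is positive definite. Uniformly in $k$,
\[
\pa_\T\tilde H_k(\hat\T_n)=\pa_\T\tilde H_k(\T_1)+n\{J(k/n)+o_P(1)\}(\hat\T_n-\T_1).
\]
For $k=n$ the left side vanishes with probability tending to one. Also, $\pa_\T l_t(\T_1)$ has mean zero under both $\T_1$ and $\T_2$. Solving for $\hat\T_n-\T_1$ and applying Lemma \ref{Lm1}(c) gives (\ref{limit}). A centered Gaussian measure on a separable Banach space gives positive mass to every ball around zero, so the change is a blind spot.
\end{proof}

Given $a,a_0\in[0,1)$, a {\it cycle} is a pair of positive periodic sequences with $\mu_t>a_0\mu_{t-1}$ and $\la_t>a\la_{t-1}$. Define $e_t$ and the periodic sequence $v_t$ as in Lemma \ref{Lm3}. A bar denotes the average over a period.

\begin{lemma}\label{Lm5}
If {\bf A3} and {\bf A4} hold and (iii) fails, there are $a,a_0\in(0,1)$ and a cycle with $\overline{\Psi(\mu_t,\la_t)v_t}<0$.
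\end{lemma}

\begin{proof}
By continuity, it suffices to find an example with $a,a_0\in[0,1)$.

Suppose first that, for some $\la$, the slope $\Psi(\mu,\la)/(\mu-\la)$ is not constant in $\mu$. Then it takes different values at some $\mu_-<\la<\mu_+$. Let $\la_t\equiv\la$, and let $\mu_t$ take the values $\mu_\pm$. The frequencies that make $\bar e=0$ give $\bar\Psi\ne0$. Some nearby rational frequencies therefore give $\bar e\,\bar\Psi<0$. Take $a_0=0$. As $a\to1$, we have $(1-a)v_t\to\bar e$, and so $(1-a)\overline{\Psi v}\to\bar\Psi\bar e<0$.

Otherwise, $\Psi(\mu,\la)=\omega(\la)(\mu-\la)$ for all $\mu,\la$. Completeness of the Poisson family then gives $\pa_\la\ell=\omega(\la)(\la-x)$. As (iii) fails, $\pa_\la\Psi(\mu,\la)=\mu\omega'(\la)-(\la\omega(\la))'$ is positive at some $(\mu,\la)$. Take $a=0$, $\mu_t\equiv\mu$ and $\la_t=\la+(-1)^t\ep$ with $\ep>0$ small. As $a_0\to1$,
\[
\overline{\Psi v}\to-\ep\{\Psi(\mu,\la+\ep)-\Psi(\mu,\la-\ep)\}<0. \qedhere
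\]
\end{proof}

The next lemma turns this negative directional derivative into an exact root of all five equations.

\begin{lemma}\label{Lm6}
If {\bf A3} and {\bf A4} hold and (iii) fails, there is a model satisfying {\bf A1} and {\bf A2}, with $d=5$, in which $g(\T_1;\T_2)=0$ for two distinct interior points.
\end{lemma}

\begin{proof}
Take $a,a_0$ from Lemma \ref{Lm5}, and put
\[
\T_1(\eta)=(\eta,a,\eta,1,\eta)^T,\qquad \T_2(\eta)=(\eta,a_0,\eta,\eta,1)^T .
\]
A {\it periodic design} consists of the rotation $S_t=S_0+t \pmod m$ with $S_0$ uniform, together with bounded functions $z_1(x,s)$ and $z_2(s)$ that have positive lower bounds and satisfy $\Lip(z_1)<1-a$. Each design gives a vector $g=g(\T_1(0);\T_2(0))\in\mathbb R^5$. Let $\mathcal G$ be the set of these vectors.

Every cycle defines a design, through $z_1=\la_t-a\la_{t-1}$ and $z_2=\mu_t-a_0\mu_{t-1}$. Its true intensity is $\mu_t$, and its fitted intensity is $\la_t$. By (\ref{star}),
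\begin{equation}\label{dir}
(\T_2(0)-\T_1(0))^Tg=\overline{\Psi v}.
\end{equation}

{\it Step 1: zero is an interior point of the convex hull of $\mathcal G$.} If not, there is $\nu\ne0$ with $\nu^Tg\ge0$ on $\mathcal G$. Take a cycle of period two with $\la_t=\mu_t$, and put
\[
n_t=\nu^T(1,\ \mu_{t-1},\ X_{t-1},\ \mu_t-a\mu_{t-1},\ \mu_t-a_0\mu_{t-1})^T .
\]
Let $n_t^{(k)}$ be the same expression with $X_{t-1}\wedge k$ in place of $X_{t-1}$. For small $\ep$ of either sign, adding $\ep n_t^{(k)}$ to $z_1$ gives another design. Its true intensity is unchanged, and its fitted intensity is $\mu_t+\ep\sum_ja^jn_{t-j}^{(k)}$. Hence
\[
\nu^Tg=-\ep\,E\Big[\omega(\mu_t)\Big(\sum_{j\ge0}a^jn_{t-j}^{(k)}\Big)\Big(\sum_{j\ge0}a^jn_{t-j}\Big)\Big]+o(\ep).
\]
The expectation must vanish. Letting $k\to\infty$ gives $\sum_ja^jn_{t-j}=0$ a.s., and so $n_t=0$ a.s.

Given the phase $S_0$, the count $X_{t-1}$ is nondegenerate. Moreover, $(\mu_{t-1},\mu_t)$ can be chosen freely in an open set. Thus $\nu_1=\nu_3=0$, $\nu_4=-\nu_5$ and $\nu_2=(a_0-a)\nu_5$. In other words, $\nu=\nu_5(\T_2(0)-\T_1(0))$.

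Now (\ref{dir}) is negative for the cycle in Lemma \ref{Lm5}, and positive for a constant cycle with $\mu$ slightly larger than $\la$. Therefore $\nu_5=0$, a contradiction.

{\it Step 2: mixing the designs.} By Step 1, there are finitely many designs whose vectors $g_j$ contain zero in the interior of their convex hull. On a small closed ball $\mathcal B\subset\mathbb R^5$ around zero, we can then choose positive affine functions $q_j(y)$ with
\[
\sum_jq_j(y)=1,\qquad\sum_jq_j(y)g_j=y .
\]
Form the disjoint union of the state spaces of these designs, with $z_1,z_2$ defined piecewise. Let $Q_y$ be the mixture of their uniform distributions with weights $q_j(y)$. At each step, let the chain rotate with probability $1-\eta$, and draw a new state from $Q_y$ with probability $\eta$. The law $Q_y$ is invariant, and the chain is irreducible and aperiodic when $\eta>0$.

Let $g_\eta(y)$ be the value of $g(\T_1(\eta);\T_2(\eta))$ for this chain with marginal law $Q_y$. Then $g_0(y)=y$. By Lemma \ref{Lm1}(a), $g_\eta(y)$ is jointly continuous in $y\in\mathcal B$ and small $\eta\ge0$. For small $\eta>0$, the map $y\mapsto y-g_\eta(y)$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives $y$ with $g_\eta(y)=0$.

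It remains to check the assumptions. A linear relation among $1,z_1,z_2$ would give a nonzero vector orthogonal to every $g_j$, which is impossible. So {\bf A1} holds. For small $\eta>0$, both parameters satisfy all inequalities in {\bf A2} strictly. We take for $\Theta$ a small closed convex neighborhood of the segment joining them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
If (iii) holds, Theorem \ref{thm2} gives (i) and (ii). If (iii) fails, Lemma \ref{Lm6} shows that (ii) fails. Lemma \ref{Lm4} then gives a blind spot, so (i) fails too.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

{\it Step 1: expansions of the loss.} Rescaling the loss does not change the test, so we use $\ell=(2\pi M)^{\A/2}\ell_\A/(1+\A)$. We have
\[
-\frac{\pa_\la\ell_\A(x,\la)}{1+\A}=p_\la(x)^\A\Big(\frac x\la-1\Big)+\xi(\la),\qquad \xi(\la)=-\sum_yp_\la(y)^{1+\A}\Big(\frac y\la-1\Big).
\]
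Since $p_\la(y)y/\la=p_\la(y-1)$, we can write
\[
(1+\A)\xi(\la)=\sum_yp_\la(y)^{1+\A}\chi(y/\la),\qquad \chi(u)=u^{1+\A}-1-(1+\A)(u-1).
\]
Here $\chi(u)\sim\A(1+\A)(u-1)^2/2$ as $u\to1$. The local limit theorem and the Poisson moment bounds give
\[
\xi(\la)\sim k_\A(2\pi\la)^{-\A/2}\la^{-1},\qquad k_\A=\tfrac12\A(1+\A)^{-3/2},
\]
and termwise differentiation gives $\xi'(\la)=O(\la^{-(\A+3)/2})$.

Put $\zeta=(x-\la)/\sqrt M$, $\Lambda=1+(|x-M|+|\la-M|)/\sqrt M$ and $\varphi(\zeta)=\zeta e^{-\A\zeta^2/2}$. For $\Lambda\le M^{1/10}$, Stirling's formula gives $\sqrt{2\pi M}\,p_\la(x)=e^{-\zeta^2/2}\{1+O(\Lambda^3M^{-1/2})\}$. Uniformly in this region,
\begin{align}
-\sqrt M\,\pa_\la\ell&=\varphi(\zeta)\{1+O(\Lambda^3M^{-1/2})\}+\{k_\A+o(1)\}M^{-1/2},\label{E1}\\
M\,\pa_\la^2\ell&=\varphi'(\zeta)+O(\Lambda^3M^{-1/2}).\label{E2}
\end{align}
Since $p_\la(x)$ is unimodal in $\la$, we also have, uniformly for $|x-M|\le M^{0.55}$ and all $\la\ge w_-M$,
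\begin{equation}\label{E0}
\ell=(1+\A)^{-3/2}(M/\la)^{\A/2}-\A^{-1}e^{-\A\zeta^2/2}+o(1).
\end{equation}
In each application below, the excluded event has probability $O(M^{-j})$ for every $j$, by the moment bounds in Step 2. Its contribution is negligible by {\bf A3}.

\medskip
{\it Step 2: the law of the regressors.} Write $w=(1-a-b)M+(1-a)m\sqrt M$. Then
\[
\la_t(\T)=M+\sqrt M(m+bU),\qquad U=\sum_{j\ge0}a^j\,\frac{X_{t-1-j}-M}{\sqrt M}.
\]
Put $R=(X_t-M)/\sqrt M-bU$ and $V=(U,\pa_aU)$, so that $\zeta=R-m$.

Under $\T_2$, the counts have a Poisson cluster representation, as in Hawkes and Oakes (1974). Immigrants arrive at rate $M(1-a_0-b_0)/(1-a_0)$. Each individual has a Poisson number of children, with mean $b_0a_0^j$, at lag $j+1$. Since $b_0/(1-a_0)<1$, the cluster size has all moments. Hence $\sqrt M(R,V)$ is centered and infinitely divisible, with no Gaussian part and with L\'evy measure $M\Pi$. The measure $\Pi$ does not depend on $M$, and its absolute moments of each order $j\ge1$ are bounded over $\mathcal K$.

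The cumulants of $(R,V)$ of order $j\ge2$ are thus proportional to $M^{1-j/2}$. So $(R,V)$ has bounded moments and is asymptotically Gaussian, and
\[
\sigma^2(a,b)=\Var R,\qquad \beta(a,b)=\Cov(R,V)
\]
do not depend on $M$. The same reasoning applies with $\pa_a^2U$ included, and uniformly when the true coefficients vary over $\mathcal K$.

We have
\begin{align*}
\log Ee^{isR}&=M\int\big(e^{isx/\sqrt M}-1-isx/\sqrt M\big)\,\Pi(dx,dv),\\
E[Ve^{isR}]&=Ee^{isR}\cdot\sqrt M\int v\big(e^{isx/\sqrt M}-1\big)\,\Pi(dx,dv).
\end{align*}
The first expression has nonpositive real part. Taylor's formula therefore gives, for all real $s$,
\[
E[(1,V)e^{isR}]=e^{-\sigma^2s^2/2}\{(1,is\beta)+M^{-1/2}\mathcal P(s)\}+O\big((1+|s|)^7/M\big),
\]
where $\mathcal P$ is a vector of polynomials with bounded degrees and coefficients.

Write $\varphi(\zeta)=\int\hat\varphi(s)e^{is\zeta}ds$, and integrate the last display against $\hat\varphi(s)e^{-ism}$. The function $\hat\varphi$ is a Schwartz function. After one integration by parts, the term containing $\mathcal P$ is $O(M^{-1/2}/m)$. Hence, uniformly over $\mathcal K$ and for $m\asymp\sqrt{\log M}$,
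\[
E[\varphi(R-m)(1,V)]=\big(-\Phi(m),\ \Phi'(m)\beta\big)+o(M^{-1/2}),
\]
where
\[
\Phi(m)=\gamma^{-3/2}m\,e^{-\A m^2/(2\gamma)},\qquad\gamma=1+\A\sigma^2 .
\]
As $R$ has bounded moments of all orders,
\begin{equation}\label{small}
\|\varphi(R-m)\|_p+\|\varphi'(R-m)\|_p=O(m^{-j})\quad\text{for all }p,j .
\end{equation}
So the relative error in (\ref{E1}) contributes $o(M^{-1/2})$. Since $EV=0$, we obtain
\begin{equation}\label{eqs}
-\sqrt M\,E_{\T_2}[\pa_\la\ell\cdot(1,V)]=\big(k_\A M^{-1/2}-\Phi(m),\ \Phi'(m)\beta(a,b)\big)+o(M^{-1/2}).
\end{equation}

\medskip
{\it Step 3: the false root.} The left side of (\ref{eqs}) vanishes exactly when $g(\T;\T_2)=0$. For $y\in[k_\A/2,2k_\A]$, let $m=m(y,a,b)$ be the larger solution of $\Phi(m)=yM^{-1/2}$. Then $m^2\sim(\gamma/\A)\log M$ and $\sqrt M|\Phi'(m)|\to\infty$.

Multiply the first coordinate of (\ref{eqs}) by $\sqrt M$, and divide the other two by $\Phi'(m)$. This gives continuous maps $F_M(y,a,b)$ that converge uniformly to $F=(k_\A-y,\beta(a,b))$.

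At $(a_0,b_0)$, the variable $R$ is the innovation $(X_t-\la_t)/\sqrt M$, which is uncorrelated with the past. At this point,
\[
\sigma^2=1,\qquad\beta=0,\qquad\pa_b\beta=-\Cov(U,V),\qquad\pa_a\beta=-b_0\Cov(\pa_aU,V).
\]
The covariance matrix of $V$ is nonsingular. So $F$ has a zero at $(k_\A,a_0,b_0)$ with a nonsingular Jacobian $A$. For each small ball around this point and all large $M$, the map $x\mapsto x-A^{-1}F_M(x)$ sends the ball into itself. Brouwer's theorem yields zeros of $F_M$ that converge to $(k_\A,a_0,b_0)$.

Let $\T_1$ be the corresponding parameter. It is an interior point for large $M$, and
\[
M_1-M=\frac{1-a_1}{1-a_1-b_1}\,m\sqrt M,\qquad m^2\sim\Big(1+\frac1\A\Big)\log M .
\]

\medskip
{\it Step 4: $\T_1$ is the unique minimizer of $L_\tau$.} Put $m_i(\T)=E_{\T_i}(\la_t(\T)-X_t)/\sqrt M$. Then $m_2=m$ and, uniformly on $\Theta$,
\[
m_2-m_1=\frac{1-a-b}{1-a}\cdot\frac{M_1-M}{\sqrt M}\asymp\sqrt{\log M}.
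\]
Take minimizers of $L_\tau$ as $M\to\infty$. Pass to a subsequence along which $(a,b)$ converges and $m_1,m_2$ converge in $[-\infty,\infty]$. At most one of these two limits is finite.

If neither is finite, (\ref{E0}) gives $\liminf L_\tau\ge0$. If $m_i$ has a finite limit, then $\la_t(\T)/M\to1$ in both regimes, and $L_\tau$ tends to
\[
(1+\A)^{-3/2}-\tau_i\,\A^{-1}\gamma^{-1/2}e^{-\A m_i^2/(2\gamma)},\qquad\tau_1=\tau,\quad\tau_2=1-\tau,
\]
evaluated at the limiting values. Here $\gamma\ge1+\A$, with equality only at $(a_0,b_0)$. On the other hand,
\[
L_\tau(\T_1)\to(1+\A)^{-3/2}-\tau\A^{-1}(1+\A)^{-1/2},
\]
which is negative because $\tau>\A/(1+\A)$. Since also $\tau>1/2$, the minimizers must satisfy $(m_1,a,b)\to(0,a_0,b_0)$.

From now on, use $(m_1,a,b)$ as coordinates, with $m_1$ bounded. Under $\T_2$, the first two derivatives of $\la_t(\T)/\sqrt M$ are $O(\sqrt{\log M})$ in every $L^p$. By (\ref{E1}), (\ref{E2}) and (\ref{small}),
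\begin{equation}\label{neg}
\|\pa l_t\|_2+\|\pa^2l_t\|_2=O((\log M)^{-j})\quad\text{under $\T_2$, for every }j .
\end{equation}
Under $\T_1$, consider any sequence of points tending to $(0,a_0,b_0)$. Then $\zeta$ is asymptotically standard normal and independent of the derivatives of $\la_t(\T)/\sqrt M$, because the joint limit is Gaussian and the covariances vanish. By (\ref{E1}) and (\ref{E2}),
\begin{equation}\label{pos}
E_{\T_1}\pa^2l_t\to(1+\A)^{-3/2}\Gamma,\qquad E_{\T_1}\pa l_t\,\pa l_t^T\to(1+2\A)^{-3/2}\Gamma,
\end{equation}
where $\Gamma$ is the positive definite second moment matrix of $(1,b_0\pa_aU,U)$ under $\T_2$ at $a=a_0$.

Thus, for large $M$, the Hessian of $L_\tau$ is positive definite on a fixed ball around $(0,a_0,b_0)$. This ball contains all minimizers, as well as the stationary point $\T_1$. Hence $\T_1$ is the unique minimizer, and Lemma \ref{Lm4} applies.

\medskip
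{\it Step 5: the limit law.} Both expected gradients vanish at $\T_1$, so the law in (\ref{limit}) can be computed in the new coordinates. By (\ref{neg}), $J_2$ and $K_2$ tend to zero.

The constant in (\ref{couple}) grows at most polynomially in $M$, and $\rho_p$ does not depend on $M$. So the autocovariance of $\pa l_t(\T_1)$ at lag $j$ under $\T_2$ is at most $M^C\rho^j$ for some $\rho<1$. By (\ref{neg}), it is also $O((\log M)^{-2})$. Splitting the sum at a large multiple of $\log M$ shows that the covariance of $B_2$ tends to zero.

Under $\T_1$, the gradients at $\T_1$ are martingale differences, so $B_1$ has covariance $K_1$. By (\ref{pos}), $K^{-1/2}G(s)$ converges weakly to $B_3^o((s\wedge\tau)/\tau)$. This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm4}}

\begin{lemma}\label{Lm7}
Under {\bf A1} and {\bf A2}, there is $\delta>0$ such that $(\T_0-\T)^TE_{\T_0}\psi_t(\T)\ge\delta\|\T-\T_0\|^2$ for all $\T,\T_0\in\Theta$.
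\end{lemma}

\begin{proof}
The loss $\ell^*$ satisfies {\bf A3} and {\bf A4}. Since $\pa_\la F_\la=-p_\la$, its divergence is
\[
D^*(\mu,\la)=\|F_\mu-F_\la\|_{\ell^2}^2=\Big\|\int_\mu^\la p_s\,ds\Big\|_{\ell^2}^2 .
\]
It is convex in $\la$, because $\pa_\la\phi=-2p_\la(x-1)-\sum_j\{p_\la(j)-p_\la(j-1)\}^2\le0$.

It also satisfies the contraction inequality in (\ref{contract}). This is trivial for $a_0=0$. For $a_0>0$, let $\mathcal T_{jk}=\binom kja_0^j(1-a_0)^{k-j}$ be the thinning matrix, so that $p_{f+a_0s}=p_f*\mathcal Tp_s$. The columns of $\mathcal T$ sum to $1$ and its rows sum to $1/a_0$. By Schur's test, $\|\mathcal T\|^2\le1/a_0$ on $\ell^2$. Convolution with $p_f$ has norm at most one, and therefore
\[
D^*(f+a_0\mu,f+a_0\la)=a_0^2\Big\|p_f*\mathcal T\int_\mu^\la p_s\,ds\Big\|_{\ell^2}^2\le a_0D^*(\mu,\la).
\]

Write $\mu_t=\la_t(\T_0)$, $\la_t=\la_t(\T)$, $f_t=\mu_t-a_0\mu_{t-1}$ and $D_t^*=D^*(\mu_t,\la_t)$. By (\ref{ident}), $\la_t+(\T_0-\T)^Tu_t=f_t+a_0\la_{t-1}$. Convexity and contraction give
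\[
-\pa_\la D^*(\mu_t,\la_t)\,(\T_0-\T)^Tu_t\ \ge\ D_t^*-D^*(\mu_t,f_t+a_0\la_{t-1})\ \ge\ D_t^*-a_0D_{t-1}^* .
\]
Divide by $W_t\ge rW_{t-1}$ and take expectations. This yields
\[
(\T_0-\T)^TE_{\T_0}\psi_t(\T)\ge(1-a_0/r)\,E_{\T_0}[D_t^*/W_t],
\]
and Lemma \ref{Lm2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
A superscript $o$ marks quantities computed from the contaminated counts. The function $\phi$ is bounded and Lipschitz in $(x,\la)$, the ratio $\tilde u_t/\tilde W_t$ is bounded, and $\tilde W_t\ge1$. Since $a\le r$, it follows that
\[
\sup_\T\|\tilde\psi_t^o(\T)-\tilde\psi_t(\T)\|\le C\sum_{s\le t}\min\big(1,r^{t-s}|X_s^o-X_s|\big).
\]
For an integer $x\ge0$, we have $\sum_{j\ge0}\min(1,r^jx)\le C\log(1+x)$. Hence
\begin{equation}\label{out}
\sum_{t=1}^n\sup_\T\|\tilde\psi_t^o(\T)-\tilde\psi_t(\T)\|\le CO_n .
\end{equation}
By Lemma \ref{Lm7} and the argument for (\ref{power}),
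\[
\inf_{\T\in\Theta}\max_{k\le n}\|Z_k^o(\T)\|\ge\delta\Delta_n/4-CO_n-O_P(\sqrt n).
\]
As $\hat K_*$ is bounded, this proves (b).

For (a), take $\T=\T_0$ in (\ref{VI}). Lemma \ref{Lm7}, Lemma \ref{Lm1}(b) and (\ref{out}) give $\T_n^*-\T_0=O_P(n^{-1/2})$. With probability tending to one, $\T_n^*$ is therefore interior and $Z_n^o(\T_n^*)=0$. By (\ref{out}) and Taylor's formula, uniformly in $k$,
\[
Z_k^o(\T_n^*)=Z_k(\T_0)+k\,E_{\T_0}[\pa_\T\psi_t(\T_0)]\,(\T_n^*-\T_0)+o_P(\sqrt n).
\]
Subtracting $k/n$ times the same equation at $k=n$ gives
\[
Z_k^o(\T_n^*)=Z_k(\T_0)-\frac knZ_n(\T_0)+o_P(\sqrt n).
\]
The $\psi_t(\T_0)$ are bounded, stationary and ergodic martingale differences. Their covariance matrix is positive definite by Lemma \ref{Lm2}, and it is the limit of $\hat K_*$ by Lemma \ref{Lm1} and (\ref{out}). The martingale functional central limit theorem now gives (a).
\end{proof}

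\vspace{0.5cm}
\noindent{\bf References}
\begin{description}
\item Agosto, A., Cavaliere, G., Kristensen, D. and Rahbek, A. (2016). Modeling corporate defaults: Poisson autoregressions with exogenous covariates (PARX). {\it Journal of Empirical Finance} {\bf 38}, 640--663.
\item \AA str\"om, K. J. and S\"oderstr\"om, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. {\it IEEE Transactions on Automatic Control} {\bf 19}, 769--773.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item Diop, M. L. and Kengne, W. (2017). Testing parameter change in general integer-valued time series. {\it Journal of Time Series Analysis} {\bf 38}, 880--894.
\item Doornik, J. A. and Ooms, M. (2008). Multimodality in GARCH regression models. {\it International Journal of Forecasting} {\bf 24}, 432--448.
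\item Doukhan, P. and Kengne, W. (2015). Inference and testing for structural change in general Poisson autoregressive models. {\it Electronic Journal of Statistics} {\bf 9}, 1267--1314.
\item Epstein, E. S. (1969). A scoring system for probability forecasts of ranked categories. {\it Journal of Applied Meteorology} {\bf 8}, 985--987.
\item Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. {\it Journal of Time Series Analysis} {\bf 27}, 923--942.
\item Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. {\it Journal of the American Statistical Association} {\bf 104}, 1430--1439.
\item Francq, C., Trapani, L. and Zako\"{\i}an, J.-M. (2025). Inference on breaks in weak location time series models with quasi-Fisher scores. MPRA Paper 123741.
\item Freedman, D. A. (2007). How can the score test be inconsistent? {\it The American Statistician} {\bf 61}, 291--295.
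\item Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.
\item Hardt, M., Ma, T. and Recht, B. (2018). Gradient descent learns linear dynamical systems. {\it Journal of Machine Learning Research} {\bf 19}. arXiv:1609.05191.
\item Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. {\it Journal of Applied Probability} {\bf 11}, 493--503.
\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. {\it Lecture Notes--Monograph Series} {\bf 23}, 157--169.
\item Kang, J. and Song, J. (2017). Score test for parameter change in Poisson autoregressive models. {\it Economics Letters} {\bf 160}, 33--37.
\item Kang, J. and Song, J. (2019). A robust approach for testing parameter change in Poisson autoregressive models. arXiv preprint, August 2019.
\item Kirch, C. and Tadjuidje Kamgaing, J. (2016). Detection of change points in discrete-valued time series. In {\it Handbook of Discrete-Valued Time Series}. Chapman and Hall/CRC.
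\item Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. {\it IEEE Transactions on Automatic Control} {\bf 22}, 539--551.
\item Santos, T., Lemmerich, F. and Helic, D. (2021). Surfacing estimation uncertainty in the decay parameters of Hawkes processes with exponential kernels. arXiv:2104.01029.
\item Stoica, P. and S\"oderstr\"om, T. (1982). Uniqueness of prediction error estimates of multivariable moving average models. {\it Automatica} {\bf 18}, 617--620. See also S\"oderstr\"om, T. and Stoica, P. (1982). Some properties of the output error method. {\it Automatica} {\bf 18}, 93--99.
\item Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. {\it Biometrika} {\bf 61}, 439--447.
\item Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. {\it SIAM Journal on Control} {\bf 6}, 89--108.
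\end{description}

\end{document}
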